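# Strong-disorder mobility edge on the partially disordered Bethe lattice and the isolated level of the clean subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether strong disorder really localizes the disordered sites of a partially disordered regular graph. On the Bethe lattice of degree $d\ge3$, let each site carry, with probability $\beta\in(0,1)$, a potential uniform on $[-W/2,W/2]$, and assume $(1-\beta)d>2\sqrt{d-1}$. We prove that, as $W\to\infty$, the spectrum changes from purely absolutely continuous to pure point at $|E|=E_*+(\kappa+o(1))W^{-1/2}$, with an explicit $\kappa>0$. Here $E_*$ is the limit of the largest eigenvalue of the clean subgraph of the random regular graph. At fixed $\beta$ it grows like $d$, whereas the previously predicted edge grows like $\sqrt d$. Absolute continuity is proved outside any fixed neighbourhood of the band $|E|\le2\sqrt{d-1}$, and also across this band if $(1-\beta)\sqrt d$ exceeds an absolute constant.

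## 1 Introduction

The Anderson model on the Bethe lattice [1] is the local limit of the same model on the random regular graph (RRG). Valba and Gorsky [2] observed numerically that extended states persist at very large disorder $W$ if only a fraction $\beta$ of the sites is disordered, or *dirty*. Kochergin, Khaymovich, Valba and Gorsky [3] explained this by dropping the dirty sites from the cavity equations. They placed the mobility edge at the end of the resulting approximate Kesten–McKay density,
$$|E|=2\sqrt{(1-\beta)(d-1)} .\tag{1}$$

This presumes that the dirty sites, whose levels have density of order $1/W$, cannot conduct at energies where the clean subsystem has no states. On Euclidean lattices, results of this kind are known [4]. Does the presumption hold on a tree, and if not, where is the mobility edge?

We show that it fails when $(1-\beta)d>2\sqrt{d-1}$. The dirty sites then support extended states at every large finite $W$, up to the isolated top eigenvalue $E_*$ of the clean subgraph. For $d=20$ and $\beta=1/2$, the parameters of Fig. 1 in [3], Eq. (1) gives $6.16$, while $E_*\ge10$. We also find the first correction in $W$, which is of order $W^{-1/2}$.

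The closest earlier results concern full and *weak* disorder. Abou-Chacra and Thouless [5] found that the edge then tends to $d$ and not to $2\sqrt{d-1}$. Aizenman [6] proved localization beyond $d$. Aizenman and Warzel [7] proved delocalization below $d$ for unbounded potentials, by the resonance mechanism that also operates here. A relation between the isolated level and the mobility edge of the fully disordered model is discussed non-rigorously in [8, 9]. The edge has been located rigorously at large degree in [10–12], for potentials with a density. The case $W=\infty$ is quantum percolation, studied on trees in [13–15].

In our setting the degree is fixed and may equal $3$, the disorder is strong, and the potential is bounded and has an atom. The limiting medium is itself random. The delocalization criterion of [7] does not apply as stated, so we prove a version that does.

Section 2 defines the model and states the results. Section 3 derives the position of the edge. Section 4 identifies $E_*$ and treats finite sparse and dense graphs, and Section 5 concludes. The Appendices contain a tail estimate and the analysis of the band centre.

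## 2 Mobility edge at strong partial disorder

### 2.1 The model

Put $K=d-1\ge2$ and $p=1-\beta\in(0,1)$. On the $d$-regular tree let
$$H=A+V,$$
where $A$ is the adjacency operator. Independently, each site is clean with probability $p$, and then $V_x=0$. Otherwise it is dirty and $V_x$ is uniform on $[-W/2,W/2]$. The tree is bipartite and $V$ is symmetric, so all statements are symmetric under $E\to-E$.

The answer is expressed through the clean subsystem. For $E>2\sqrt K$, let $\gamma$ be the smaller root of $K\gamma^2-E\gamma+1=0$, so that $K\gamma^2<1$. On the rooted tree with $K$ children per site, put $(r_x,q_x)=(0,1)$ at dirty sites. At clean sites put
$$r_x=\frac1{E-\sum_y r_y},\qquad q_x=r_x^2\sum_y q_y,\tag{2}$$
with sums over the children of $x$. Each recursion contracts by the factor $K\gamma^2$, so there is a unique solution with values in $[0,\gamma]\times[0,1]$. The number $r_x$ is the cavity Green function at $W=\infty$.

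From $K-1$ independent copies of $(r,q)$, form
$$\alpha=E-\sum r_i\ \ge\ \alpha_0:=\gamma+\gamma^{-1}>2,\qquad Q=\sum q_i .$$
For functions on $[-1,1]$ define
$$(Th)(x)=pK\,\mathbb E\Big[\frac1{\alpha-x}\,h\Big(\frac1{\alpha-x}\Big)\Big].\tag{3}$$

Let $\mathcal H$ be the Hardy space with orthonormal basis $1,x,x^2,\dots$. In this basis $T$ is symmetric, as happens for the Gauss map in a suitable space [16]:
$$T_{jk}=pK\binom{j+k}{j}\mathbb E\,\alpha^{-j-k-1},\qquad 0<T_{jk}\le K(2/\alpha_0)^{j+k}.$$
Thus $T$ is compact and maps $\mathcal H$ boundedly into $C^1[-1,1]$.

By the Perron–Frobenius theorem, its top eigenvalue $\Lambda(E)$ is simple and all others are smaller in modulus. The unit eigenvector $f=\sum f_jx^j$ has positive coefficients, and $f=Tf/\Lambda>0$ on $[-1,1]$. Since $\alpha$ is smooth in $E$ with $d\alpha/dE\ge1$, the function $\Lambda$ is smooth and $\Lambda'<0$.

Define
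$$w(t)=\beta+p\,\mathbb E\frac{Q}{(\alpha-t)^2},\qquad K\,w(x+y)=\sum_{j,k}B_{jk}x^jy^k,\qquad F(u)=\frac{f(1/u)}{|u|}\mathbf 1_{|u|>1},$$
and the two positive continuous functions of $E$
$$b=\langle f,Bf\rangle,\qquad c=pK\,\mathbb E\int F(u)F(\alpha-u)\,du .$$
If $\Lambda(E)=1$ has a root in $(2\sqrt K,\infty)$, call it $E_*$ and set
$$\kappa=\frac{\sqrt{b(E_*)\,c(E_*)}}{|\Lambda'(E_*)|}.\tag{4}$$

### 2.2 Position of the mobility edge

**Theorem 1.** *Suppose that $E_*$ exists, which is the case if $pd>2\sqrt K$. Fix $E_0\in(2\sqrt K,E_*)$ and $\varepsilon>0$. For every sufficiently large $W$, almost surely:*

1. *the spectrum of $H$ is purely absolutely continuous on $E_0\le|E|\le E_*+(\kappa-\varepsilon)W^{-1/2}$ and fills this set;*
2. *the spectrum is pure point on $|E|\ge E_*+(\kappa+\varepsilon)W^{-1/2}$.*

**Theorem 2.** *There is an absolute constant $C_0$ such that, if $pd\ge C_0$ and $W\ge12d$, the spectrum is almost surely purely absolutely continuous on $|E|\le pd/C_0$ and fills this interval.*

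If $p\sqrt d$ exceeds an absolute constant, the two absolutely continuous ranges overlap. The whole spectrum is then classified, apart from two windows of width $o(W^{-1/2})$. Theorem 2 also shows that (1) is not the mobility edge whenever $pd$ is large, even if $E_*$ does not exist.

**Theorem 3.** *If $pd>2\sqrt K$, then $E_*$ exists and $E_*\ge pd$. Whenever $E_*$ exists, the largest adjacency eigenvalue of the clean subgraph of the $N$-site RRG converges to $E_*$ in probability. At fixed $\beta$,*
$$E_*=(1-\beta)(d-1)+1+O(1/d).$$

## 3 Derivation of the mobility edge

Fix $E_0>2\sqrt K$ and write
$$\sigma=W^{-1/2},\qquad\delta=W^{-2/3}.$$
Constants $C$ depend only on $d,\beta,E_0$ and fixed tolerances, unless indicated otherwise.

### 3.1 Cavity equations

On the rooted tree with root $o$, let $\Gamma_x(z)$ be the diagonal entry at $x$ of $(z-H)^{-1}$ for the subtree below $x$. Then
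$$\Gamma_x^{-1}=z-V_x-\sum_y\Gamma_y,\qquad G(o,x)=\prod_{y\in[o,x]}\Gamma_y.\tag{5}$$

For almost every $E$, the boundary value $\Gamma=\Gamma_o(E+i0)$ almost surely exists and is finite. By (5), the probability that it is real equals its own $K$-th power, so it is $0$ or $1$. We call $E$ *insulating* if $\Gamma$ almost surely exists and is finite and real.

We also use the *truncated tree*, which is cut at depth $n$ and has all its leaves made dirty. There every $\Gamma_x(E)$ is real and has a density.

In both cases, reading a path towards the root gives the chain
$$X_k=\frac1{a_k-X_{k-1}},\qquad a=E-V-\sum_{i=1}^{K-1}\Gamma_i,\tag{6}$$
where the sum runs over the side branches and the $a_k$ are independent.

Call the law of $a$ *$\varepsilon$-admissible* at $E\ge E_0$ if it has the following properties.

- **(A1)** It is a mixture of two laws. The first has weight $p$ and is the law of a variable $a'$ that can be coupled to $\alpha$ with $\mathbb E\min(|a'-\alpha|,1)\le C\delta$. The second has weight $\beta$ and a density at most $1/W$.
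- **(A2)** On $(-2,2)$ it has a density $\rho\le(1+\varepsilon)w/W$. If $E\le2d$, then also $\rho\ge(1-\varepsilon)w/W$.

**Lemma 1.** *Given $\varepsilon>0$, the following hold for large $W$ and $E\ge E_0$.*

*(a) On truncated trees, $a$ has a density at most $C/W$ on $(-2,2)$, and so does $1/\Gamma_x$ on $(-1,1)$.*

*(b) On truncated trees, $a$ is $\varepsilon$-admissible at all sites more than $n_0(W)$ levels above the leaves.*

*(c) On the infinite tree, $a$ is $\varepsilon$-admissible for almost every insulating $E$.*

The proof is in Appendix A.

### 3.2 Growth rate of the fractional moments

For $s\in[1-\delta,1)$, let step $k$ act on positive measures by
$$\int h\,d(P_k\mu)=K\int\mu(dx)\ \mathbb E\Big[|a_k-x|^{-s}h\Big(\frac1{a_k-x}\Big)\Big].$$
Call $[-1,1]$ the *inside*. Write the outside part of $\mu$ as $|x|^{s-2}m(1/x)\,dx$, and call the function $m$ on $(-1,1)$ its *profile*. Put $\|\mu\|=\mu([-1,1])+\sup m$. The total mass of $\mu$ is at most $2\|\mu\|/(1-s)$.

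Define, for $|x|\le1$,
$$L_th(x)=K\,\mathbb E\Big[|a-x|^{-t}h\Big(\frac1{a-x}\Big);\ |a-x|\ge1\Big].$$
The substitution $y=a-x$ shows that one step consists of four transitions.

- Inside to inside: test functions are transformed by $L_s$.
- Inside to outside: a unit mass at $x$ creates the profile $K\rho(x+\cdot)$.
- Outside to outside: the profile $m$ becomes $L_{2-s}m$.
- Outside to inside: the profile $m$ gives a test function $h$ the integral
$$\mathcal C(m,h)=K\,\mathbb E\int_{|u|>1,\ |a-u|\ge1}\frac{m(1/u)\,h(1/(a-u))}{|u|^{2-s}\,|a-u|^{s}}\,du .$$

Since $|u|^{s-2}|a-u|^{-s}\le u^{-2}+(a-u)^{-2}$, we have $|\mathcal C(m,h)|\le4K\|m\|_\infty\|h\|_\infty$. Hence
$$\|P_k\mu\|\le C\|\mu\|\quad\text{whenever }\rho\le C/W\text{ on }(-2,2).\tag{7}$$

The pair $s,2-s$ reflects the symmetry found in [1], and it explains the square root in Theorem 1. Near $s=1$, both regions have the same growth rate $\Lambda$. They are coupled with strength $b/W$ in one direction and $c$ in the other, so the rate splits into $\Lambda\pm\sqrt{bc/W}$. The next statement makes this precise.

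**Proposition 1.** *For every small $\varepsilon>0$ there is $\varepsilon'>0$ such that the following hold for large $W$, all $s\in[1-\delta,1)$, and all independent $\varepsilon'$-admissible $a_k$.*

*(i) Put $\zeta^{-1}=\Lambda+(\sqrt{bc}+\varepsilon)\sigma$ if $E_0\le E\le2d$, and $\zeta=3/2$ if $E>2d$. Then $P_n\cdots P_1\mu$ has mass at most $C(W,s)\,\zeta^{-n}\|\mu\|$.*

*(ii) Let $E_0\le E\le2d$ and $\zeta^{-1}=\Lambda+(\sqrt{bc}-\varepsilon)\sigma$, and let the $a_k$ be identically distributed. Then for every $|X_0|\le1$,*
$$\sum_n(\zeta K)^n\,\mathbb E\big[|X_1\cdots X_n|^s;\ |X_n|\le1\big]=\infty .$$

**Proof.** *Step 1: comparison with $T$.* For $|t-1|\le\delta$,
$$\|L_th-Th\|_\infty\le C\delta\,\|h\|_{C^1}.\tag{8}$$
Indeed, $u\mapsto|u|^{-t}h(1/u)\mathbf 1_{|u|\ge1}$ is bounded, and is Lipschitz on $[1,\infty)$, while $\alpha-x\ge\alpha_0-1>1$. By (A1), replacing $a'$ by $\alpha$ costs $O(\delta)$. Replacing $t$ by $1$ costs the same. The second component in (A1) contributes $O(W^{-3/4})$.

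Until Step 4, let $E\le2d$ and $\zeta^{-1}=\Lambda+\theta\sigma$, with $\theta=\sqrt{bc}\pm\varepsilon>0$. All errors are uniform in $E$, $s$, $x$ and the laws of the $a_k$.

The integral in $\mathcal C(f,f)$ is a convolution of two $L^2$ functions, each tending to $F$ in $L^2$ as $s\to1$. It therefore converges, uniformly in $a$, to $(F*F)(a)$. This function is uniformly continuous and vanishes at infinity, so (A1) gives
$$\mathcal C(f,f)=c+o(1).\tag{9}$$

*Step 2: excursions outside.* Let $L^{(j)}$ be a product of $j$ successive operators $L_{2-s}$. Positivity and (8), applied to $f$, give
$$\|L^{(j)}\|_{\infty\to\infty}\le C(\Lambda+C\delta)^j.\tag{10}$$

Put $k_x(y)=Kw(x+y)$, so that $\langle f,k_x\rangle=(Bf)(x)$. The spectral gap of $T$ gives, for some $\lambda<1$,
$$T^jk_x=\Lambda^j\big[(Bf)(x)\,f+O(\lambda^j)\big]\quad\text{in }C^1 .$$
Telescope $L^{(j)}-T^j$ with the powers of $T$ acting first. By (8) and (10),
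$$\|L^{(j)}k_x-T^jk_x\|_\infty\le Cj\delta(\Lambda+C\delta)^j.$$
Multiplied by $\zeta^j$ and summed over $j$, the errors in the last two displays total $O(1+\delta/\sigma^2)=o(1/\sigma)$.

*Step 3: first return.* For $X_0=x$ inside, let $\tau\ge1$ be the first time the chain is inside again, and set
$$Rh(x)=\mathbb E\big[(\zeta K)^\tau|X_1\cdots X_\tau|^s\,h(X_\tau);\ \tau<\infty\big].$$
By the list of transitions,
$$Rh(x)=\zeta L_sh(x)+\sum_{j\ge0}\zeta^{j+2}\,\mathcal C\big(L^{(j)}K\rho(x+\cdot),h\big).$$

Let $h=f+O(\sigma)$ in $C^1$, so that $h>0$. We use (A2), (8), (9), Step 2 and the identity $\sum_j\zeta^{j+2}\Lambda^j=\zeta/(\theta\sigma)$. They give
$$Rh=\zeta\Big[Th+\frac{\sigma c}{\theta}Bf+\sigma\big(o(1)+O(\varepsilon')\big)\Big].$$

Since $Bf-bf$ is orthogonal to $f$, the equation $(\Lambda-T)f_1=Bf-bf$ has a solution $f_1\perp f$ in $\mathcal H$. The equation also bounds $f_1$ in $C^1$. With $h=f+(\sigma c/\theta)f_1$ we obtain
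$$Rh=\Big[1+\zeta\sigma\Big(\frac{bc}{\theta}-\theta+o(1)+O(\varepsilon')\Big)\Big]h .\tag{11}$$

*Step 4: summation.* Take $\varepsilon'$ small. In case (ii), Eq. (11) gives $Rh\ge h$, so $\sum_kR^kh=\infty$. This is the claim.

In case (i), it gives $Rh\le(1-C^{-1}\sigma)h$ from any starting time. Decompose $\sum_n\zeta^n\,\mathrm{mass}(P_n\cdots P_1\mu)$ at the visits to the inside. The complete returns contribute a geometric series. The initial and final stretches outside contribute finite factors by (10), because $\zeta(\Lambda+C\delta)<1$. The sum is therefore at most $C(W,s)\|\mu\|$.

Finally, if $E>2d$, then $\alpha\ge2K+1$, so $\|T\|_{\infty\to\infty}\le\frac12$. By (8), $\|L_t\|_{\infty\to\infty}\le\frac12+C\delta$, and hence $R1\le\frac34+o(1)$. The same summation applies with $h=1$. ∎

### 3.3 Resonances at an insulating energy

The next lemma adapts resonant delocalization [7] to our potential. The use of a quantile of $\operatorname{Im}\Gamma$ comes from that work.

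Let $J_n$ be the tridiagonal matrix with diagonal $a_1,\dots,a_n$ and off-diagonal entries $-1$. Put $g_n=1/\det J_n$. This equals $X_1\cdots X_n$ when $X_0=0$.

**Lemma 2.** *Let $E$ be insulating and $|E|+5K+2\le W/2$. For every $s\in(0,1)$ there is $C=C(d,\beta,W,E,s)$ such that, for all $n\ge2$,*
$$\mathbb E\big[|g_n|^s\ \big|\ \text{sites }1\text{ and }n\text{ are dirty}\big]\le C\,K^{-sn}.$$

**Proof.** The total mass $\ell$ of the atoms of the law of $\Gamma$ obeys $\ell=p\ell^K$, so it vanishes. Hence $a$ has no atoms, and the determinants below are almost surely nonzero. A dirty root shows that $\mathbb P(|\Gamma|\le5)>0$.

*Step 1: amplifying paths are rare.* Put
$$\pi_n=\inf_{|X_0|\le5}\mathbb P\big(|X_1\cdots X_n|\ge2,\ |X_n|\le5\big).$$
We claim that $K^n\pi_n\le1$. If not, choose $0<u<\mathbb P(|\Gamma|\le5)$ so small that $K^n\pi_nu-K^{2n}u^2>u$.

For $\eta>0$ let $Y_x=-\operatorname{Im}\Gamma_x(E+i\eta)\in(0,1/\eta]$. The symbol $\Gamma_x$ without an argument still denotes the real boundary value. Let $\xi>0$ be the largest number with
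$$\mathbb P(Y_o\ge\xi,\ |\Gamma_o|\le5)\ge u.$$

For each $y$ at depth $n$, choose an event $\mathcal A_y\subset\{Y_y\ge\xi,\ |\Gamma_y|\le5\}$ of probability exactly $u$, depending only on the subtree below $y$. Let $\mathcal B_y$ be the event that $|\Gamma_o|\le5$ and $\prod_{x\in[o,y)}|\Gamma_x|\ge2$.

The events $\mathcal A_y$ are independent, and $\mathbb P(\mathcal A_y\cap\mathcal B_y)\ge u\pi_n$. By Bonferroni's inequality, $\bigcup_y(\mathcal A_y\cap\mathcal B_y)$ has probability greater than $u$, by a margin independent of $\eta$.

Equation (5) gives
$$Y_o\ge Y_y\prod_{x\in[o,y)}|\Gamma_x(E+i\eta)|^2 .$$
As $\eta\to0$, these finitely many products converge to their boundary values. So $Y_o\ge2\xi$ on the union, outside an event of vanishing probability. For small $\eta$ this contradicts the maximality of $\xi$.

*Step 2: one dirty site can be tuned to resonance.* Let $M$ be the $2\times2$ matrix of corner entries of $J_n^{-1}$. Its off-diagonal entry is $g_n$.

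Put one more site in front of the chain, with variable $a_0$ and incoming value $|x|\le5$, and set $v=a_0-x$. By the Schur complement formula, the total product and the final value are
$$\frac{g_n}{v-M_{11}}\qquad\text{and}\qquad M_{22}+\frac{g_n^2}{v-M_{11}} .$$
If $\|M\|\le1$ and $|g_n|/4\le|v-M_{11}|\le|g_n|/2$, their moduli are at least $2$ and at most $5$, respectively.

Suppose the new site is dirty and its side values have modulus at most $5$. All the required values of its potential then lie in $[-W/2,W/2]$. Thus $\pi_{n+1}\ge C^{-1}\mathbb E[|g_n|;\|M\|\le1]$. Step 1 and Hölder's inequality give
$$\mathbb E\big[|g_n|^s;\ \|M\|\le1\big]\le CK^{-sn}.\tag{12}$$

*Step 3: removing the restriction.* Let sites $1$ and $n$ be dirty, and condition on everything except $V_1,V_n$. The determinant of $J_n$ is affine in each of them. Let $S$ be its maximal modulus over their range.

For an affine function on an interval, the mean of its modulus to the power $-s$ is at most $C_s$ times its maximal modulus to the power $-s$. Applying this twice gives $\mathbb E|g_n|^s\le C_s^2S^{-s}$.

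On the other hand, $M^{-1}$ is a fixed symmetric matrix minus $\operatorname{diag}(V_1,V_n)$. By Wegner's estimate [17], its expected number of eigenvalues in $(-1,1)$ is at most $4/W\le\frac12$. Hence $\mathbb E[|g_n|^s;\|M\|\le1]\ge S^{-s}/2$. Combining these two bounds with (12) proves the lemma. ∎

### 3.4 Proof of Theorem 1

We use two facts about rank-one perturbations [18]. Let $\nu_v$ be the spectral measure at a site after adding $v$ to its potential, and let $I$ be an interval.

- If $\int(t-E)^{-2}\nu_0(dt)<\infty$ for almost every $E\in I$, then $\nu_v$ is pure point in $I$ for almost every $v$.
- If the Stieltjes transform of $\nu_0$ has non-real boundary values almost everywhere in $I$, then $\nu_v$ is absolutely continuous in $I$ for almost every $v$.

These control the invariant subspace generated by the dirty sites. Its orthogonal complement is invariant, and $H=A$ there. The complement thus carries only absolutely continuous spectrum, contained in $[-2\sqrt K,2\sqrt K]$.

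On the full tree, $G(o,o)^{-1}=z-V_o-\sum_{y\sim o}\Gamma_y$. Taking imaginary parts shows that both hypotheses pass from the rooted tree to the full tree. In particular:

$(\ast)$ *If almost no energy in $I$ is insulating, the spectrum is almost surely purely absolutely continuous in $I$ and fills $I$.*

Apply Proposition 1 with tolerance at most $\varepsilon|\Lambda'(E_*)|/2$. By (4), Taylor's formula and the monotonicity of $\Lambda$, for large $W$ we have:

- $\zeta>1$ in part (i), for all $E\ge E_*+(\kappa+\varepsilon)\sigma$;
- $\zeta<1$ in part (ii), for $E_0\le E\le E_*+(\kappa-\varepsilon)\sigma$.

*Localized side.* Fix $E$ in the first range and take $s=1-\delta$. On the tree truncated at depth $n$, the sum $\sum_{|x|=\ell}\mathbb E|G_n(o,x)|^s$ is the mass of $P_\ell\cdots P_1\mu$, where $\mu(du)=|u|^s\,\mathbb P(\Gamma_x\in du)$.

By Lemma 1(a), $\|\mu\|\le C$. Use (7) for the first $n_0(W)$ steps, and Lemma 1(b) with Proposition 1(i) for the rest. The mass is at most $C(W)\zeta^{-\ell}$, uniformly in $n$.

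For the spectral measure $\nu^{(n)}$ at the root, this yields
$$\mathbb E\Big(\int\frac{\nu^{(n)}(dt)}{(t-E)^2}\Big)^{s/2}=\mathbb E\Big(\sum_x|G_n(o,x)|^2\Big)^{s/2}\le C(W,E).$$
The measures $\nu^{(n)}$ converge weakly to that of the infinite rooted tree. By lower semicontinuity and Fatou's lemma, the limiting integral is almost surely finite. Fubini's theorem and the first rank-one fact prove part 2.

*Extended side.* Suppose the insulating energies in the second range have positive measure. By Lemma 1(c), Proposition 1(ii) applies at one of them. Choose $s\in[1-\delta,1)$ with $\zeta K^{1-s}<1$. Lemma 2 gives
$$\sum_n(\zeta K)^n\,\mathbb E\big[|g_{n+2}|^s\ \big|\ \text{both ends dirty}\big]<\infty .$$

However, $0<|X_1|\le1$ with positive probability. On $\{|X_{n+1}|\le1\}$, the last step contributes at least the mean of $(1+|a|)^{-s}$ at a dirty site. Proposition 1(ii), applied to the $n$ middle steps, makes the same series diverge. This contradiction and $(\ast)$ prove part 1. ∎

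## 4 The isolated level, and sparse and dense RRG

Let $A_C$ be the adjacency matrix of the clean subgraph of the $N$-site RRG. We use local convergence to the tree and Friedman's theorem [19]: with probability tending to one, all eigenvalues of $A$ but the top one have modulus at most $2\sqrt K+o(1)$.

**Proof of Theorem 3.** Let $\chi_N$ be the spectral measure of $A_C$ at the vector equal to $N^{-1/2}$ on every clean site. Its $k$-th moment converges in probability to $m_k$, the expected number of clean walks of length $k$ from a site of the tree. Hence $\chi_N$ converges to a measure $\chi$, supported in $[-2\sqrt K,d]$. The top $e$ of its support satisfies $e\ge m_1/m_0=pd$.

For $E>2\sqrt K$, the walk expansion of the clean Green function gives
$$\sum_km_kE^{-k-1}=\mathbb E\sum_xG_{W=\infty}(o,x;E).$$
By the product formula and (3), the sites at distance $n$ contribute an amount comparable to $\Lambda(E)^n$. The series therefore converges exactly when $\Lambda(E)<1$. It follows that $E_*$ exists exactly when $e>2\sqrt K$, and then $E_*=e$.

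Weak convergence gives $\lambda_{\max}(A_C)\ge E_*-o(1)$. Conversely, a unit eigenvector $\psi$ of $A_C$ with eigenvalue $\lambda$ satisfies
$$\lambda=\langle\psi,A\psi\rangle\le2\sqrt K+o(1)+\frac dN\langle\psi,\mathbf 1\rangle^2.$$
An eigenvalue above $E_*+\varepsilon$ would thus carry a non-vanishing mass of $\chi_N$, which is impossible.

Finally, fix $\beta$ and let $d\to\infty$. For $E\in[pd,d]$ we have $r_x=E^{-1}\mathbf 1_{\{x\text{ clean}\}}+O(d^{-2})$. So $\alpha$ has mean $E-pK/E+O(1/d)$ and variance $O(1/d)$. The entries of $T$ other than $T_{00}$ form an operator of norm $O(1/d)$, whence
$$\Lambda=T_{00}+O(d^{-2})=\frac{pK}{E-pK/E}+O(d^{-2}).$$
Setting $\Lambda=1$ gives the expansion. ∎

The extended states are also visible on finite graphs. The rank-one duality of [3] carries them over to the dense complement.

**Corollary.** *Let $I$ be a compact interval of positive length on which Theorem 1 or 2 gives absolute continuity. On the RRG, a positive fraction of the eigenvalues lies in $I$. The mean of $\sum_x|\psi(x)|^4$ over the corresponding orthonormal eigenvectors tends to $0$ in probability as $N\to\infty$. The same holds on the complementary graph of degree $N-1-d$, with $I$ replaced by $-1-I$.*

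**Proof.** For the spectral measures $\nu_x$ at the sites,
$$\frac1N\sum_{E_k\in I}\sum_x|\psi_k(x)|^4\le\frac1N\sum_x(\nu_x\otimes\nu_x)\{(t,t):t\in I\}.$$
The summand is a bounded upper semicontinuous function of $\nu_x$. For uniform $x$, the measure $\nu_x$ converges in law to the spectral measure on the tree. That measure has positive mass and no atoms in $I$, which gives both claims.

The dense Hamiltonian satisfies $-1-H^{\rm dense}=A-V-|\mathbf 1\rangle\langle\mathbf 1|$. The rank-one term changes the diagonal resolvent entries by at most $2/\operatorname{Im}z$ in total. It therefore leaves the limiting law of $\nu_x$ unchanged. ∎

The new extended states have substantial weight on the dirty sites. The clean and dirty parts of an eigenvector obey $(E-A_C)\psi_C=A_{CD}\psi_D$, so
$$\|\psi_C\|\le \frac{d\,\|\psi_D\|}{\operatorname{dist}(E,\operatorname{spec}A_C)}.$$
By interlacing and Theorem 3, the denominator is bounded below on compact subsets of $2\sqrt K<|E|<E_*$, with probability tending to one. There the dirty weight is bounded below independently of $W$.

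## 5 Conclusion

When the clean subgraph has an isolated level $E_*>2\sqrt{d-1}$, the strong-disorder mobility edge on the Bethe lattice converges to it, at distance $(\kappa+o(1))W^{-1/2}$. Deleting the dirty sites misses this, because the states in $2\sqrt{d-1}<|E|<E_*$ exist only at finite $W$.

Heuristically, a dirty level finds a resonant partner at a distance $n$ with $\Lambda^n\sim W$. This requires $N\gtrsim W^{\ln K/\ln\Lambda}$, which may explain why diagonalization shows an edge near (1).

We have not classified the window of width $o(W^{-1/2})$, nor the band $|E|\le2\sqrt{d-1}$ at small degree. On the localized side, our result concerns the tree and not individual eigenvectors of the finite graph.

## References

1. R. Abou-Chacra, P. W. Anderson, D. J. Thouless, J. Phys. C **6**, 1734 (1973).
2. O. Valba, A. Gorsky, JETP Lett. **116**, 398 (2022).
3. D. Kochergin, I. M. Khaymovich, O. Valba, A. Gorsky, *Robust extended states in Anderson model on partially disordered random regular graphs*, arXiv:2309.05691.
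4. A. Elgart, S. Sodin, *The trimmed Anderson model at strong disorder: localisation and its breakup*, arXiv:1409.8009.
5. R. Abou-Chacra, D. J. Thouless, J. Phys. C **7**, 65 (1974).
6. M. Aizenman, Rev. Math. Phys. **6**, 1163 (1994).
7. M. Aizenman, S. Warzel, *Resonant delocalization for random Schrödinger operators on tree graphs*, J. Eur. Math. Soc. **15**, 1167 (2013).
8. G. Biroli, G. Semerjian, M. Tarzia, arXiv:1005.0342.
9. L. Tonetti, L. F. Cugliandolo, M. Tarzia, arXiv:2605.29745.
10. V. Bapst, *The large connectivity limit of the Anderson model on tree graphs*, arXiv:1303.4908.
11. A. Aggarwal, P. Lopatto, *Mobility edge for the Anderson model on the Bethe lattice*, arXiv:2503.08949.
12. S. Liu, P. Lopatto, *Mobility edge for the Anderson model on random regular graphs*, arXiv:2603.14230.
13. C. Bordenave, *On quantum percolation in finite regular graphs*, arXiv:1409.2000.
14. A. Arras, C. Bordenave, Commun. Math. Phys. **403**, 495 (2023).
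15. S. Becker, I. Oltman, *Quantum percolation conjecture on regular trees*, arXiv:2609.38017.
16. D. Mayer, G. Roepstorff, J. Stat. Phys. **47**, 149 (1987).
17. F. Wegner, Z. Phys. B **44**, 9 (1981).
18. B. Simon, T. Wolff, Comm. Pure Appl. Math. **39**, 75 (1986); B. Simon, *Trace Ideals and Their Applications*, 2nd ed., Chs. 11–12.
19. J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).
20. S. V. Breimesser, D. B. Pearson, Math. Phys. Anal. Geom. **3**, 385 (2000).
21. B. A. Rogozin, Theory Probab. Appl. **6**, 94 (1961).

## Appendix A. Tails of the cavity Green functions

Here we prove Lemma 1. Take a truncated tree and condition on its set of dirty sites. Define $r_x,q_x$ by (2) on this tree, and put $Z_x=\Gamma_x-r_x$. Fix $\varepsilon\in(0,1)$.

We claim that, for $W$ large independently of the tree, the density $\varrho_x$ of $Z_x$ satisfies
$$\varrho_x(u)\le\frac{q_x+\varepsilon}{W(|u|-\delta)^2}\quad(|u|>\delta),\qquad \varrho_x(u)\ge\frac{q_x-\varepsilon}{W(|u|+\delta)^2}\quad(|u|>4\delta).\tag{13}$$
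Here and below, lower bounds are asserted only for $E\le2d$.

We argue by induction from the leaves. Choose $\lambda\in(1,2)$ with $\lambda K\gamma(E_0)^2<1$, and put $\delta_1=\lambda K\delta$. The induction hypothesis gives $\mathbb P(|Z_y|>\lambda\delta)=O(W^{-1/3})$ for each child $y$.

*Dirty sites, including the leaves.* The variable $1/Z_x=E-V_x-\sum\Gamma_y$ has density at most $1/W$. Also $|\sum\Gamma_y|\le K$ with probability $1-o(1)$. So the density is at least $(1-o(1))/W$ on $[-1/(4\delta),1/(4\delta)]$. This gives (13), as $q_x=1$.

*Sums.* Let $Z$ be the sum of $Z_y$ over some of the children, and let $\bar q$ be the corresponding sum of $q_y$. Its density satisfies
$$(1-o(1))\frac{\bar q-K\varepsilon}{W(|t|+\delta_1)^2}\le\varrho_Z(t)\le(1+o(1))\frac{\bar q+K\varepsilon}{W(|t|-\delta_1)^2}.\tag{14}$$
The upper bound holds for $|t|>\delta_1$ and the lower bound for $|t|>4K\delta$.

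For the upper bound, split according to which $|Z_y|$ is largest, and condition on the other terms. If these are all at most $\lambda\delta$ in modulus, then $|Z_y|-\delta\ge|t|-\delta_1$. The opposite case has probability $O(W^{-1/3})$, and there $|Z_y|-\delta\ge(|t|-\delta_1)/K$.

For the lower bound, keep the events that all terms but $Z_y$ are at most $\lambda\delta$ in modulus. They are disjoint on $\{|Z|>4K\delta\}$. On each of them, $|Z_y|>4\delta$ and $|Z_y|+\delta\le|t|+\delta_1$.

*Clean sites.* Summing over all children, we have $Z_x=\varphi(Z)$ with $\varphi(t)=r_x^2t/(1-r_xt)$. For $|t|\le4K\delta$ and large $W$,
$$|\varphi(t)|\le\frac{|t|}{\lambda K},\qquad\varphi'(t)=r_x^2(1+O(\delta)).$$
The ranges of $u=\varphi(t)$ in (13) therefore come from the ranges of $t$ in (14).

The squares in (14) have the form $(t-t_0)^2$ with $|t_0|=\delta_1$, and $|\varphi(t_0)|\le\delta$. Every Möbius map satisfies
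$$\frac1{(t-t_0)^2\,\varphi'(t)}=\frac{\varphi'(t_0)}{(\varphi(t)-\varphi(t_0))^2}.$$
Changing variables thus gives (13) with numerators $(1+o(1))(q_x\pm Kr_x^2\varepsilon)$. Since $Kr_x^2\le K\gamma(E_0)^2<1$ and $q_x\le1$, the induction closes.

*Parts (a) and (b).* Part (a) follows from (13) and (14), because $r_x\le\gamma<1$ and $\alpha\ge\alpha_0>2$. Equation (13) also gives
$$\mathbb E\min(|Z_x|,1)\le2\delta+C\,\frac{\ln W}{W}.$$
Far enough above the leaves, $r_x$ and $q_x$ are within $\delta$ of their values on the infinite tree. This proves (A1).

At a clean site $a=\alpha-Z$, so by (14) its density on $(-2,2)$ is $W^{-1}[Q(\alpha-t)^{-2}+O(\varepsilon)]$. At a dirty site it is $W^{-1}(1+o(1))$. For $E>2d$ both are upper bounds. Averaging over the set of dirty sites and using $w\ge\beta$ proves (A2), after a change of $\varepsilon$.

*Part (c).* We use a convergence argument familiar from value distribution theory [20]. Let $\Gamma^{(n)}$ be the root Green function at truncation depth $n$. The functions $\Phi_n=(\Gamma^{(n)}+i)/(\Gamma^{(n)}-i)$ are analytic and bounded by $1$ in the upper half-plane. They converge pointwise to the corresponding $\Phi$, so their boundary values converge weak-$*$ in $L^\infty$.

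On a bounded set $\mathcal I$ of insulating energies, $|\Phi|=1$. Hence
$$\mathbb E\int_{\mathcal I}|\Phi_n-\Phi|^2\le2\,\mathbb E\int_{\mathcal I}\big(1-\operatorname{Re}\Phi_n\overline\Phi\big)\longrightarrow0.$$
Along a subsequence, $\Gamma^{(n)}(E)\to\Gamma(E+i0)$ almost surely, for almost every $E\in\mathcal I$. Properties (A1) and (A2) pass to this limit. ∎

## Appendix B. The central part of the spectrum

Here we prove Theorem 2. All constants in this appendix are absolute, and $K$ is large because $d\ge C_0$. Let $|E|\le K$ be insulating. Lemma 2 applies, since $W\ge12d$.

The three-term recursion gives $|\det J_n|\le\prod_k(1+|a_k|)$. Letting $n\to\infty$ and then $s\to1$ in Lemma 2, we find
$$\mathbb E\frac1{1+|a|}\le\frac1K.\tag{15}$$

Write $\Gamma=1/(a-\Gamma')$, with $\Gamma'$ a copy of $\Gamma$ independent of $a$. Put $u=\mathbb P(|\Gamma|>4)$, and let $\omega(\xi)=\sup_x\mathbb P(|\xi-x|\le1)$. We first show that $u\le C/K$. By (15),
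$$u\le\mathbb P(|a|\le5)+u\,\omega(a)\le6/K+u\,\omega(a).$$
This suffices if $\omega(a)\le\frac12$.

Otherwise use the Kolmogorov–Rogozin inequality [21]: a sum of $k$ independent copies of $\xi$ has $\omega\le C[k(1-\omega(\xi))]^{-1/2}$. It yields an interval $U$ of length $2$ with $\mathbb P(\Gamma\notin U)\le C/K$.

Suppose $U\not\subset[-4,4]$, so that $U$ avoids $[-2,2]$. With probability bounded below, all $K$ children of the root have values in $U$, and their sum has modulus at least $2K$. Given this, the root has $|\Gamma|\le1$ with probability at least $\frac12$. That contradicts $\mathbb P(\Gamma\notin U)\le C/K$. Hence $U\subset[-4,4]$, and again $u\le C/K$.

On $\{|\Gamma'|\le4\}$ we have $1+|a|\le5+1/|\Gamma|$, so $\min(|\Gamma|,4)\le21/(1+|a|)$. Therefore
$$\mathbb E\min(|\Gamma|,4)\le21/K+4u\le C/K.$$

With probability bounded below, all $K-1$ side values in (6) have modulus at most $4$. Conditionally on this, their sum has mean modulus at most $C$. By Markov's inequality, $|a|\le|E|+C$ with probability at least $p/C$.

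Now (15) gives $pK\le C(1+|E|)$. For large $C_0$ this is incompatible with $pd\ge C_0$ and $|E|\le pd/C_0$. So no such energy is insulating, and $(\ast)$ proves Theorem 2. ∎
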